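# Shuffled warm-start descent for non-convex regularization: from generalization to average stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

A local optimum of a non-convex regularized problem can jump when one sample is deleted. We give a black-box remedy that applies to any regularizer and any descent solver. Shuffled Warm-start Descent (SWD) inserts the samples in random order and restarts the solver from the best model stored so far. Its result is an output of the solver on the full, unperturbed data.

Assume i.i.d. samples, bounded predictions and noisy labels, with a loss such as least squares or any binary classification loss. Suppose that the training and test curves of SWD lie in a band of height $g$ for sample sizes near $N$. We prove that deleting one sample changes the distribution of a prediction by $\tilde O(g+N^{-1/2})$, on average over the data and over sizes in $[N,2N)$. Uniform convergence alone forces $g\to0$.

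Our bound for the whole model has an extra factor, the square root of the metric entropy. An example with a non-decomposable regularizer shows that, up to logarithms, black-box algorithms with polynomially many calls cannot avoid it. We also prove that the hypothesis stability of any symmetric global empirical minimizer is at most 11 times its expected generalization gap.

*Keywords:* Non-convex regularization; Algorithmic stability; Coordinate descent; Warm start

## 1. Introduction

Non-convex regularizers such as $\ell_0$, $\ell_q$, SCAD and MCP give sparse models with little bias [2]. These models are usually trained by local methods. Pan et al. [1] proposed Damping Proximal Coordinate Descent (DPCD), which converges for every decomposable regularizer. For $\ell_0$-regularization, Hazimeh and Mazumder [3] compute coordinate-wise minima and stronger local optima.

Pan et al. ask for convergence because an additional iteration should not upset the predictions. It is natural to ask the same of an additional *sample*. Convergence does not provide this, since the limit can depend discontinuously on the data. The difficulty has been recognized since Breiman's study of subset selection [4]. We look for a method with three properties:

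1. It accepts any regularizer and any descent solver.
2. It returns a solution of the original problem on all the data, as precise as the solver can make it.
3. Its predictions change little when a sample is added or deleted.

First, we fix the setting. For a sample $z=(x,y)$ and a data set $S$, let

$$f(\theta;z)=l(x^T\theta,y)+\mathcal R(\theta),\qquad \mathcal F_S(\theta)=\frac1{|S|}\sum_{z\in S}f(\theta;z),\qquad \mathcal F(\theta)=\mathbb E f(\theta;Z).$$

All maps are assumed measurable, and $C,c$ denote positive absolute constants. We use two assumptions.

**(A1)** The samples are i.i.d. All models produced lie in a set $\Theta\subset\mathbb R^p$ with $\mathbb E\sup_{\theta\in\Theta}|f(\theta;Z)|<\infty$.

**(A2)** The loss has the form $l(x^T\theta,y)=\phi_\theta(x)-y\,h_\theta(x)+\chi(x,y)$, with $|h_\theta(x)|\le B$ on $\Theta$. The labels are noisy: $\inf_{a\in\mathbb R}\mathbb E[\,|y-a|\mid x]\ge\nu>0$ almost surely.

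We call $h_\theta(x)$ the *prediction*. For least squares it is $x^T\theta$. Every loss on labels $\pm1$ has the required form, with $h_\theta(x)=\frac12[l(x^T\theta,-1)-l(x^T\theta,1)]$. This includes the logistic, squared hinge and sigmoid losses.

Put $\rho_x(\theta,\theta')=|h_\theta(x)-h_{\theta'}(x)|$ and $\rho=\mathbb E_x\rho_x$. For a pseudometric $\varrho$, let $W_\varrho$ be the least expected distance over all couplings of two distributions. Write $A(S)$ for the output distribution of an algorithm on $S$, and $S^{\setminus j}$ for $S$ without its $j$-th sample. For $|S|=n$ and an independent test point $x$, define

$$I_{\rm pred}(n)=\frac1n\sum_j\mathbb E_{S,x}W_{\rho_x}\big(A(S),A(S^{\setminus j})\big),\qquad I_{\rm mod}(n)=\frac1n\sum_j\mathbb E_S W_{\rho}\big(A(S),A(S^{\setminus j})\big).$$

The first measures the instability of one prediction. The second measures that of the whole model, since one coupling must serve all test points. Varma and Yoshida [5] use transport distances in the same way for graph algorithms.

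Curvature or early stopping, averaging, and global minimization are three main routes to stability.

Strong convexity gives stability [6], and so do Polyak–Łojasiewicz conditions under further assumptions [7]. For general smooth losses, the bounds of Hardt et al. [8] deteriorate as training continues. These results do not cover arbitrary local optima. Moreover, sparsity conflicts with stability on worst-case data [9].

Soloff et al. [10] prove that bagging stabilizes any algorithm with bounded predictions. However, an average of local optima is generally neither sparse nor locally optimal.

For global minimizers, consistency is equivalent to stability measured at the deleted sample itself [11,12]. This does not control predictions elsewhere. The closest earlier result is that of Caponnetto and Rakhlin [13]. They control the distance between minimizers over Donsker classes, provided the global optimum is attained to within $o(n^{-1/2})$. A local solver gives no such guarantee.

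In this paper, we propose SWD, which needs neither curvature nor global optimality. Let $\theta_t$ be its output on a set $S_t$ of $t$ samples. Its training and test curves are

$$a_t=\mathbb E\,\mathcal F_{S_t}(\theta_t),\qquad e_t=\mathbb E\,\mathcal F(\theta_t).$$

Let $g_N$ be the length of the shortest interval containing $a_t$ and $e_t$ for all $N/2\le t\le3N$. Write $\operatorname{avg}_n$ for the average over $N\le n<2N$.

**Theorem 1.** *Assume (A1) and (A2). Let $N\ge2$ and $\eta=\min\{1/2,\ g_N/(\nu B)+N^{-1/2}\}$. For any regularizer and any descent solver, SWD satisfies the following bounds.*

*(a) If a run is continued with $w$ fresh samples, $1\le w\le N/2$, then*
$$\operatorname{avg}_n\mathbb E\rho(\theta_n,\theta_{n-w})\le19\sqrt w\,g_N/\nu .$$

*(b) The predictions satisfy*
$$\operatorname{avg}_n I_{\rm pred}(n)\le CB\,\eta\log^{3/2}(1/\eta).$$

*(c) If $(\Theta,\rho)$ has a $\gamma$-net of at most $e^H$ points, where $H\ge\log(3/\eta)$, then*
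$$\operatorname{avg}_n I_{\rm mod}(n)\le C\big(B\eta\sqrt H+\gamma\big)\log(1/\eta).$$

Thus SWD is stable on average once it generalizes and its learning curve flattens. Section 3.3 shows that $g_N\to0$ for every solver whenever the empirical objective converges uniformly on $\Theta$. The local optima found may remain far from globally optimal.

The argument also applies to global minimizers. Theorem 2 bounds their hypothesis stability by their generalization gap at every sample size, with no Donsker or entropy condition.

Section 4 gives lower bounds for black-box methods. Its main example has a non-decomposable regularizer in dimension $p$. There, about $p$ samples make the global minimizer stable, while black-box algorithms with polynomially many calls need about $p^2$. SWD attains this threshold up to logarithms.

## 2. Algorithm

A *descent solver* is a possibly randomized map $\mathrm{Solve}(\theta,S)$ such that

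$$\mathcal F_S(\mathrm{Solve}(\theta,S))\le\mathcal F_S(\theta).$$

Proximal coordinate descent with a majorizing quadratic model is an example, with or without damping. So are ISTA with a safe step size, re-weighted $\ell_1$ methods and stepwise selection. Each call uses fresh random bits.

**Algorithm 1 (SWD).** The inputs are $n$ samples and a fixed initial model $\theta_0$.

1. Put the samples in uniformly random order $Z_1,\dots,Z_n$. Let $S_t$ consist of the first $t$.
2. For $t=1,\dots,n$, choose $\tilde\theta\in\{\theta_0,\dots,\theta_{t-1}\}$ minimizing $\mathcal F_{S_t}$, taking the earliest in a tie. Set $\theta_t=\mathrm{Solve}(\tilde\theta,S_t)$.
3. Return $\theta_n$.

The result keeps any guarantee that the solver gives from an arbitrary start, such as $\epsilon$-stationarity or exact coordinate-wise optimality.

Warm starts on growing samples have been used to accelerate convex optimization [14]. The choice of $\tilde\theta$ is the follow-the-leader rule [15], restricted to models already found.

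Write $M_t(\theta)=\sum_{j\le t}f(\theta;Z_j)$. The analysis uses two facts. First, $\theta_t$ depends only on $Z_1,\dots,Z_t$ and the solver's random bits. Second,

$$M_t(\theta_t)\le M_t(\theta_s)\qquad\text{for all }s\le t. \tag{1}$$

The $n$ solver calls share one budget of descent. Let

$$U_t=\mathbb E\sup_{\theta\in\Theta}|\mathcal F_{S_t}(\theta)-\mathcal F(\theta)|,$$

which is non-increasing in $t$ by Jensen's inequality. Since $\mathbb E\mathcal F_{S_{t+1}}(\theta_t)\le a_t+U_t/(t+1)$, the expected decrease summed over all calls is at most

$$\Delta=\mathcal F(\theta_0)-a_n+\sum_{t=1}^{n-1}\frac{U_t}{t+1}.$$

If each pass of the solver except its last decreases the objective by at least $\tau$, the expected number of passes is at most $n+\Delta/\tau$. Scoring the stored models costs $O(n)$ further passes. Hence SWD is not a linear-time method: its overhead is an additive $O(n)$ passes.

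## 3. Stability analysis

### 3.1. Adding samples

For two models, let $\xi(z)=f(\theta;z)-f(\theta';z)$ and define

$$d(\theta,\theta')=\mathbb E|\xi(Z)-\xi(Z')|,$$

where $Z,Z'$ are independent samples. Under (A2), $\xi$ is affine in $y$ with slope $h_{\theta'}(x)-h_\theta(x)$. Conditioning on $Z'$ and $x$ gives

$$d(\theta,\theta')\ge\nu\rho(\theta,\theta'). \tag{2}$$

Fresh samples separate any two distinct models, and the algorithm profits by keeping the better one. The learning curves limit the total profit, so stored models cannot often be far apart. Noise is also used to separate near-minimizers in [13], and to limit changes of the global leader in [15,16]. The next lemma requires only (1).

**Lemma 1.** *Assume (A1), and put $v_t=ta_t$. For $1\le w<t$,*

$$\sqrt{w/8}\;\mathbb E\,d(\theta_t,\theta_{t-w})\le(v_t+we_t-v_{t+w})+(v_{t-w}+2we_{t-w}-v_{t+w}). \tag{3}$$

**Proof.** A shuffled i.i.d. sample is i.i.d., so we may realize all runs on one infinite i.i.d. sequence. Let $X=M_{t+w}(\theta_t)$ and $Y=M_{t+w}(\theta_{t-w})$. By (1),

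$$2M_{t+w}(\theta_{t+w})\le2\min(X,Y)=X+Y-|X-Y|.$$

Each model is independent of later samples. Therefore $\mathbb EX=v_t+we_t$ and $\mathbb EY=v_{t-w}+2we_{t-w}$. It follows that $\mathbb E|X-Y|$ is at most the right side of (3).

Now condition on the run up to time $t$. Then $X-Y$ is a constant plus $\sum_{j=t+1}^{t+w}\xi(Z_j)$. Let $\zeta_j=\xi(Z_j)-\xi(Z_j')$, with independent copies $Z'_j$. The triangle inequality gives

$$\mathbb E|X-Y|\ge\tfrac12\mathbb E\Big|\sum_j\zeta_j\Big|.$$

For independent random signs $\varepsilon_j$, Khintchine's inequality [17] states that $\mathbb E|\sum\varepsilon_j\alpha_j|\ge\|\alpha\|_2/\sqrt2$. The $\zeta_j$ are independent and symmetric, so

$$\mathbb E\Big|\sum_j\zeta_j\Big|\ge\frac{\mathbb E\|\zeta\|_2}{\sqrt2}\ge\frac{\mathbb E\|\zeta\|_1}{\sqrt{2w}}=\sqrt{w/2}\;d(\theta_t,\theta_{t-w}).$$

Taking expectations proves the lemma. ∎

**Lemma 2.** *Assume (A1). If $w\ge1$ and $N/2+w\le m\le N$, then*

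$$\frac1N\sum_{t=m}^{m+N-1}\mathbb E\,d(\theta_t,\theta_{t-w})\le19\sqrt w\,g_N .$$

**Proof.** All indices that occur in (3) lie in $[N/2,3N]$. Adding a constant to $f$ changes neither side of (3). We may therefore assume $0\le a_t,e_t\le g_N$ on this range.

Sum (3) over $t$, telescope, and discard the negative terms. Since $w\le N/2$, the right side is at most

$$\sum_{t=m}^{m+w-1}v_t+\sum_{t=m-w}^{m+w-1}v_t+3wNg_N\le\big(\tfrac32+2+3\big)wNg_N .$$

Finally, $6.5\sqrt8<19$. ∎

### 3.2. Deleting any sample

Lemma 2 concerns the last samples in the order. Deleting an early sample may change the entire subsequent run, and this is why we shuffle.

As in the analysis of bagging [10], a model trained on a random subset cannot reveal much about which samples were omitted. Omitting $w$ samples attenuates their average influence by a factor of order $w^{-1/2}$. Lemma 2 charges $\sqrt w$ for putting them back. We chain over dyadic values of $w$, so that these factors cancel at every scale.

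**Lemma 3.** *Fix a data set $S$ of size $n$. Let $\varrho$ be a pseudometric on $\Theta$ with diameter at most $D$ and a $\gamma$-net of at most $e^H$ points. Let $2^K<n$ and $u_k=\min\{2,\sqrt{6H/2^k}\}$. Then SWD satisfies*

$$\begin{aligned}\frac1n\sum_jW_\varrho\big(A(S),A(S^{\setminus j})\big)\le{}&\mathbb E\varrho(\theta_n,\theta_{n-1})+\sum_{k=0}^{K-1}u_k\,\mathbb E\varrho(\theta_{n-2^k},\theta_{n-2^{k+1}})\\&+u_KD+(K+1)(4\gamma+2De^{-H}).\end{aligned}$$

*The expectations are over the order and the solver's random bits.*

**Proof.** The distribution $A(S^{\setminus j})$ is the law of $\theta_{n-1}$ given that sample $j$ comes last. Let $\bar\theta_t$ be a nearest net point to $\theta_t$. By Kantorovich duality on the finite net, there is a 1-Lipschitz function $\varphi_j$ such that

$$W_\varrho\big(A(S),A(S^{\setminus j})\big)\le2\gamma+\mathbb E[\varphi_j(\bar\theta_{n-1})\mid j\text{ last}]-\mathbb E\varphi_j(\bar\theta_n).$$

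The functions $\varphi_j$ depend on $S$, but not on the order.

Put $\pi_k=\bar\theta_{n-2^k}$ for $0\le k\le K$, and let $\pi_{K+1}$ be a fixed net point. Set $D_{jk}=\varphi_j(\pi_k)-\varphi_j(\pi_{k+1})$. By telescoping, the preceding bound is at most

$$4\gamma+\mathbb E\varrho(\theta_n,\theta_{n-1})+\sum_{k=0}^K\big(\mathbb E[D_{jk}\mid j\text{ last}]-\mathbb ED_{jk}\big). \tag{4}$$

Fix $k$, put $w=2^k$, and let $T$ be the set of indices of the last $w$ samples. The variable $D_{jk}$ depends on the order only through its first $n-w$ entries. Their law given "$j$ last" equals their law given $j\in T$. Since $\mathbb P(j\in T)=w/n$, the average over $j$ of the $k$-th summand in (4) is

$$\mathbb E\Big[\frac1w\sum_{j\in T}D_{jk}-\frac1n\sum_{j=1}^nD_{jk}\Big]. \tag{5}$$

For a fixed pair of net points $\pi,\pi'$, the numbers $\varphi_j(\pi)-\varphi_j(\pi')$ have absolute value at most $\varrho(\pi,\pi')$. Apply Hoeffding's inequality for sampling without replacement [18]. Their average over $T$ exceeds their overall average by more than $u\varrho(\pi,\pi')$ with probability at most $e^{-wu^2/2}$. For $u=2$ this probability is zero.

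Take $u=u_k$ and a union bound over at most $e^{2H}$ pairs. Outside an event of probability at most $e^{-H}$, the bracket in (5) is at most $u_k\varrho(\pi_k,\pi_{k+1})$. It is always at most $2D$. Thus (5) is at most

$$u_k\,\mathbb E\varrho(\pi_k,\pi_{k+1})+2De^{-H}.$$

For $k<K$, undoing the rounding costs at most $2\gamma u_k\le4\gamma$. For $k=K$, bound the distance by $D$. Substituting into (4) proves the lemma. ∎

**Proof of Theorem 1.** Part (a) follows from (2) and Lemma 2 with $m=N$.

Both instabilities are at most $2B$, so in (b) and (c) we may assume $\eta<1/2$. Choose $K$ with

$$\frac1{4\eta^2}<2^K\le\frac1{2\eta^2}\le\frac N2.$$

For $k<K$, apply Lemma 2 with $w=2^k$ and $m=N-w$. Together with (2), this gives

$$\operatorname{avg}_n\mathbb E\rho(\theta_{n-2^k},\theta_{n-2^{k+1}})\le19\cdot2^{k/2}B\eta. \tag{6}$$

Use Lemma 3 with $\varrho=\rho$ and $D=2B$, and average over $S$ and $n$. By (a), (6) and $e^{-H}\le\eta$, the result is at most

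$$19B\eta+19K\sqrt{6H}\,B\eta+2\sqrt{24H}\,B\eta+4(K+1)(\gamma+B\eta).$$

Since $K+1\le2\log_2(1/\eta)$, this proves (c).

For (b), fix $x$ and use $\varrho=\rho_x$. The predictions lie in $[-B,B]$, so there is a $B\eta$-net of at most $3/\eta$ points. Apply Lemma 3 with $\gamma=B\eta$ and $H=\log(3/\eta)$. Integrating over $x$ turns each $\rho_x$ into $\rho$, and the same calculation applies. ∎

The proof uses (A2) only through boundedness and (2). For an arbitrary loss and arbitrary labels, (2) holds with $\nu=1$ if the "prediction" is the centered loss $f(\theta;z)-\mathcal F(\theta)$. Theorem 1 therefore applies to that quantity whenever it is bounded.

### 3.3. The learning curves

Let $m_t=\mathbb E\min_{s\le t}\mathcal F(\theta_s)$ and $N'=\lceil N/2\rceil$.

**Proposition 1.** *Under (A1), for every descent solver,*

$$g_N\le m_{N'}-m_{3N}+3U_{N'}\le\big(e_{N'}-\inf_\Theta\mathcal F\big)+3U_{N'} .$$

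*If $U_t\to0$, then $g_N\to0$. If (A2) also holds, then $\operatorname{avg}_nI_{\rm pred}(n)\to0$.*

**Proof.** By (1), $a_t\le m_t+U_t$. Also $e_t\ge m_t$ and $|e_t-a_t|\le U_t$. Hence $a_t$ and $e_t$ lie in $[m_t-U_t,\,m_t+2U_t]$.

The sequences $m_t$ and $U_t$ are non-increasing, which gives the first inequality. The second follows from $\inf_\Theta\mathcal F\le m_t\le e_t$. Finally, $m_t$ is bounded below, so $m_{N'}-m_{3N}\to0$. ∎

For example, suppose that $\|x\|_\infty\le1$, the loss is non-negative and $G$-Lipschitz in its first argument, and $l(0,y)\le l_0$. If $\Theta$ lies in the $\ell_1$-ball of radius $B_1$, the standard Rademacher bound [19] gives

$$U_t\le C\,\frac{GB_1\sqrt{\log(2p)}+l_0}{\sqrt t}.$$

This restriction on $\Theta$ is automatic for $\ell_q$ and log-sum regularizers. Indeed, let $\theta_0=0$ and $\mathcal R(\theta)=\sum_ir(|\theta_i|)$, with $r$ concave, increasing and unbounded, and $r(0)=0$. Subadditivity and (1) give $r(\|\theta_t\|_1)\le\mathcal R(\theta_t)\le l_0$.

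Under these conditions and (A2), the average instability of predictions tends to zero without any assumption on the design or on the quality of the local optima. If their expected excess objective is $O(N^{-1/2})$, the rate is $\tilde O(N^{-1/2})$.

### 3.4. Global minimizers

**Theorem 2.** *Assume (A1). Let $\theta_t$ minimize $\mathcal F_{S_t}$ over $\Theta$, chosen by a rule that ignores the order of the samples. Define $a_t,e_t$ for this rule. For $1\le w<n$ and an independent sample $Z$,*

$$\mathbb E\,|f(\theta_n;Z)-f(\theta_{n-w};Z)|\le11\sqrt w\,\Gamma,\qquad \Gamma=\max_{t\in\{n-w,\,n\}}(e_t-a_t).$$

*Under (A2), also $\mathbb E\rho(\theta_n,\theta_{n-w})\le9\sqrt w\,\Gamma/\nu$.*

For $w=1$, the left side of the first bound is the hypothesis stability of [6] for the loss $f$.

**Proof.** Global minimizers satisfy (1), so Lemma 1 applies. For $s<t$, optimality and symmetry give $sa_s\le\mathbb EM_s(\theta_t)=sa_t$. Consequently,

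$$v_s+(t-s)e_s-v_t\le(t-s)(e_s-a_s).$$

The right side of (3) is thus at most $3w\Gamma$, and

$$\mathbb E\,d(\theta_n,\theta_{n-w})\le3\sqrt{8w}\,\Gamma\le9\sqrt w\,\Gamma.$$

With (2), this proves the second claim.

For the first, use $\mathbb E_Z|\xi|\le d+|\mathbb E_Z\xi|$. The last term is at most the sum of the excess objectives of the two models. Each has expectation at most $\Gamma$, because $a_t\le\inf_\Theta\mathcal F$. ∎

## 4. Lower bounds

In the examples below, the label takes two equally likely values independently of $x$. Let $S^j$ be $S$ with its $j$-th label switched. It has the same law as $S$, and deleting sample $j$ from either set gives $S^{\setminus j}$. Therefore every algorithm satisfies

$$I_{\rm mod}(n)\ge\frac1{2n}\sum_j\mathbb E\,W_\rho\big(A(S),A(S^j)\big). \tag{7}$$

### 4.1. Stability of predictions

The rate $N^{-1/2}$ is already forced by one-dimensional $\ell_0$-regularization. Take $x=1$, $y\in\{0,2\}$ and $f=\frac12(\theta-y)^2+\frac12\mathbf 1[\theta\ne0]$. For odd $n$, the only coordinate-wise minimum is $\bar y\,\mathbf 1[\bar y>1]$.

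With probability at least $c/\sqrt n$, exactly $(n+1)/2$ labels equal 2. Switching any of them moves the solution by more than 1. Thus (7) gives $I_{\rm pred}(n)=I_{\rm mod}(n)\ge c/\sqrt n$ for odd $n$.

The dependence on the learning curve is also necessary when nothing but descent is known about the solver. A *subsampling wrapper* calls the solver on non-empty subsets of $S$, starting from $\theta_0$ or from earlier outputs. It returns the result of a call on $S$. SWD is such a wrapper.

**Proposition 2.** *For $N\ge2$ and $0<\delta\le1$, there are a problem and a descent solver with $B=\nu=1$, $g_N\le32\delta$ and $U_t\le\delta/\sqrt t$, for which every subsampling wrapper has $I_{\rm pred}(n)=2\delta$ for all $N\le n<2N$.*

**Proof.** Take $x=(1,0)$, $y=\pm1$, loss $-yx^T\theta$, regularizer $\|\theta\|_1$, and initial model $(0,31\delta)$. For a set $T$ of $t\le3N$ samples with mean label $\bar y_T$, define

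$$\theta^T=\delta\big((-1)^t,\ 29-8t/N+(-1)^t\bar y_T\big).$$

The solver returns the better of its start and $\theta^T$, and does nothing on larger sets. All values of $f$ on these models lie in $[0,32\delta]$, and $U_t\le\delta\,\mathbb E|\bar y_{S_t}|\le\delta/\sqrt t$.

We have $\mathcal F_T(\theta^T)=\delta(30-8t/N)$. Let $N-1\le|S|=n<2N$, and let $T\subset S$ omit $w\ge1$ samples. Then $|\bar y_S-\bar y_T|\le2w/n$, so

$$\mathcal F_S(\theta^T)-\mathcal F_S(\theta^S)\ge\delta(8w/N-2w/n)>0.$$

The initial model is also worse than $\theta^S$. Every wrapper therefore returns $\theta^S$, whose prediction is $(-1)^n\delta$. ∎

The average over $n$ cannot be removed for such wrappers either. In the same problem, start from $(-1,0)$ and let the solver consider $(1,0)$ only on sets of size at least $n$. Then $g_N=O(N^{-1/2})$, while $I_{\rm pred}(n)\ge2\,\mathbb P(\bar y>0)\ge1/2$.

### 4.2. Stability of models

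We now allow more general algorithms. A *$Q$-call algorithm* may evaluate $\mathcal R$ anywhere, and may call the solver on any data set from any start. It makes at most $Q$ evaluations and calls in total, and returns the result of a solver call on $S$. Its other computation is unrestricted.

**Theorem 3.** *Let $p$ be a multiple of 12, let $N\ge\max\{p,\,p\log N\}$, and let $Q\ge2$. For every $Q$-call algorithm there are a linear model in $\mathbb R^p$, a regularizer (not decomposable), and a descent solver satisfying (A1) and (A2) with $B=3/2$ and $\nu=1$, such that*

$$\operatorname{avg}_nI_{\rm mod}(n)\ge c\min\Big\{1,\frac p{\sqrt{N\log N\log Q}}\Big\}-\sqrt{\frac pN}.$$

*On the same problem, this average is $O(p\log^2N/\sqrt N)$ for SWD and $O(\sqrt{p/N})$ for the global minimizer.*

**Proof.** We arrange that every acceptable model an algorithm can find records the data at fine resolution. An error-correcting code then turns any change in this record into a large change in the model.

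*Construction.* Let $x$ be a uniformly random standard basis vector, let $y=\pm1$, and use the loss $-yx^T\theta$. Then $\rho(\theta,\theta')=\|\theta-\theta'\|_1/p$. Put

$$\beta(T)=\frac1{|T|}\sum_{(x,y)\in T}yx,\qquad \Lambda=C_1\sqrt{\frac{\log N}{Np}},$$

where $C_1$ is a large absolute constant. Let $\operatorname{clip}$ truncate each coordinate to $[-\Lambda/2,\Lambda/2]$. Let $\mathcal Z$ be the finite set of possible values of $\operatorname{clip}\beta(T)$ for $1\le|T|\le3N$. It contains $0$.

Put $k=p/12$. Choose a code $\mathsf E:\{\pm1\}^k\to\{\pm1\}^{p/2}$ whose words differ pairwise in at least $p/8$ places. A greedy choice works, since each word excludes at most a fraction $e^{-p/16}$ of the cube and $2^k\le e^{p/16}$.

Let $\Omega>0$ be a frequency to be chosen below. For $z\in\mathcal Z$ and $i\le k$, define $s_i(z)=\operatorname{sign}\cos(\Omega z_i)$, with $\operatorname{sign}0=1$. Draw independent random signs $\varepsilon_{z,i}$ for $i\le p/2$, and set

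$$u^z_{2i-1}=\varepsilon_{z,i},\qquad u^z_{2i}=\varepsilon_{z,i}\,\mathsf E_i(s(z)),\qquad\theta^z=u^z+z/\Lambda .$$

The model determines its index, because $z=\Lambda(\theta^z-\operatorname{sign}\theta^z)$. The code ensures that

$$s(z)\ne s(z')\ \Longrightarrow\ \rho(\theta^z,\theta^{z'})\ge1/8. \tag{8}$$

Let $\Theta=\{\theta^z:z\in\mathcal Z\}$, and take the initial model to be the one with index $0$. Define

$$\mathcal R(\theta^z)=\langle z,\theta^z\rangle-\frac{\|z\|_2^2}{2\Lambda},$$

and $\mathcal R=+\infty$ outside $\Theta$. On data $T$, the solver returns the better of its start and $\theta^{\operatorname{clip}\beta(T)}$. If that index is not in $\mathcal Z$, it returns its start.

Writing $\beta=\beta(S)$, we obtain

$$\mathcal F_S(\theta^z)=\langle z-\beta,u^z\rangle+\frac{\|z-\beta\|_2^2-\|\beta\|_2^2}{2\Lambda}. \tag{9}$$

*The output records the data.* Fix $n\in[N,2N)$, and let $\hat z$ be the index of the output. Expectations now include the signs $\varepsilon$.

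Each evaluation or call depends on the signs of at most two indices. Hence at most $2Q+1$ indices are inspected, including $\hat z$. Given $S$ and the past, a newly inspected index has fresh signs. For $z\ne\beta$, the variable

$$X_z=\frac{\langle\beta-z,u^z\rangle}{\|\beta-z\|_2}$$

therefore satisfies $\mathbb P(|X_z|>t)\le2e^{-t^2/4}$ conditionally. Set $X_\beta=0$. A union bound gives $\mathbb E\max X_z^2\le C\log Q$, with the maximum taken over inspected indices.

Since $N\ge p\log N$, Bernstein's inequality shows that $\beta$ needs no clipping, except with probability at most $N^{-3}$. When there is no clipping, the output is at least as good as $\theta^\beta$. Then (9) gives $\|\hat z-\beta\|_2\le2\Lambda\max|X_z|$.

On the exceptional event, $\|\hat z-\beta\|_2^2\le p\Lambda^2/2+2$, which contributes $O(\Lambda^2)$ to the expectation. Thus

$$\mathbb E\|\hat z-\beta\|_2^2\le\kappa^2:=C_2\Lambda^2\log Q, \tag{10}$$

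where $C_2$ does not depend on $\Omega$. Choose

$$\Omega=\min\Big\{\frac{\sqrt p}{144\kappa},\frac N2\Big\},\qquad\omega=\frac\Omega n\le\frac12.$$

*The record is sensitive to single labels.* This step is an integration by parts in the style of fingerprinting arguments [20].

Let $J_i$ index the samples whose feature is the $i$-th basis vector. Put $n_i=|J_i|$ and $b_i=\sum_{j\in J_i}y_j$, so that $\omega b_i=\Omega\beta_i$. For $i\le k$, let $q_i(S)\in[-1,1]$ be the mean of $s_i(\hat z)$ over the algorithm's random bits. By (7) and (8),

$$\mathbb E_\varepsilon I_{\rm mod}(n)\ge\frac1{16n}\sum_{i\le k}\mathbb E\sum_{j\in J_i}\tfrac12|q_i(S)-q_i(S^j)|. \tag{11}$$

Condition on the features. For $j\in J_i$, the variable $\psi_j=\sin(\omega(b_i-y_j))$ does not depend on $y_j$. Hence

$$\tfrac12\mathbb E|q_i(S)-q_i(S^j)|\ge-\mathbb E[q_iy_j\psi_j].$$

The addition formula gives

$$-\sum_{j\in J_i}y_j\psi_j=n_i\sin\omega\cos(\omega b_i)-b_i\cos\omega\sin(\omega b_i).$$

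Since $\mathbb E|b_i|\le\sqrt{n/p}$, the sum over $i$ in (11) is at least

$$\sin\omega\sum_{i\le k}\mathbb E\big[n_is_i(\hat z)\cos(\Omega\beta_i)\big]-k\sqrt{n/p}. \tag{12}$$

The cosine is 1-Lipschitz, so

$$s_i(\hat z)\cos(\Omega\beta_i)\ge\cos^2(\Omega\beta_i)-2\Omega|\hat z_i-\beta_i|.$$

Moreover, $\mathbb E[\cos^2(\omega b_i)\mid n_i]=\frac12+\frac12\cos^{n_i}(2\omega)\ge\frac12$, and $\mathbb E\sum_in_i^2\le2n^2/p$. By Cauchy–Schwarz and (10), the sum in (12) is at least

$$\frac n{24}-\frac{2\sqrt2\,\Omega n\kappa}{\sqrt p}\ge\frac n{48}.$$

It follows that

$$\mathbb E_\varepsilon I_{\rm mod}(n)\ge\frac{\sin\omega}{768}-\sqrt{\frac pN}.$$

Here $\sin\omega\ge c\min\{1,\,p/\sqrt{N\log N\log Q}\}$. Averaging over $n$ and fixing a suitable choice of signs proves the lower bound.

*Upper bounds.* For every choice of signs, $|\mathcal F|=|\mathcal R|\le p\Lambda$ on $\Theta$, and

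$$U_t\le\tfrac32\mathbb E\|\beta(S_t)\|_1\le\tfrac32\sqrt{p/t}.$$

Hence $g_N=O(\sqrt{p\log N/N})$. Since $\Theta\subset[-3/2,3/2]^p$, Theorem 1(c) applies with $\gamma=N^{-1/2}$ and $H=O(p\log N)$. This gives the bound for SWD. Theorem 2 with $w=1$ gives the bound for the global minimizer, with ties broken in a fixed order. ∎

## 5. Conclusion

For i.i.d. data with noisy labels and bounded predictions, shuffling and warm starts turn generalization into average stability for any descent solver, while preserving its optimality guarantee. For a single prediction, the bound is optimal up to logarithms among subsampling wrappers. For the whole model, black-box computation can require quadratically more samples than global minimization.

The deletion bounds for SWD compare output distributions. We do not claim that two runs with the same random seed stay close. Theorem 3 uses a non-decomposable regularizer, and we leave open whether its gap occurs for $\ell_0$, MCP or SCAD.
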